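# How Far Must the Server Step In? Rounds, Precision and Probing Radius in Server-Side Fair Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Server-side debiasing in federated learning (FL) fits a synthetic dataset to the training trajectory and measures fairness on it in place of the clients' data. The existing analysis assumes that the two measurements agree. We give conditions under which they do, and bound the cost. A model with $p$ parameters is trained with full-batch gradients at a constant learning rate. The server receives $s$ rounds of gradients accurate to $\tau$, and broadcasts only models within a small distance $r\ge C\tau$ of the exact run. Put

$$m=\min\Big\{s^{1/p},\ \frac{\log(1/\tau)}{\log^{p/(p+1)}(1/r)}\Big\}.$$

Consider a tanh network, or a linear sigmoid model with squared loss, and almost any learning rate and initialization whose run converges to a nondegenerate attracting point with simple spectrum. Every dataset consistent with the replies to our server reproduces the group-wise losses and their gradients to within $e^{-\Omega(m)}$ on any fixed ball of models. It also reproduces the equalized-odds gaps of all 1-Lipschitz classifiers to within $O(1/m)$. Constants depend on the instance. Conversely, if the data have a density bounded below on a $d$-dimensional cube, no deterministic server beats these bounds with $m^{p/d}$ in place of $m$. The bounds match for linear models with $d=p$. There, leaving the run saves at most a constant factor in rounds, but lowers the precision needed for gap error $\varepsilon$ from $\Theta(\varepsilon^{-p-1})$ to $\Theta(\varepsilon^{-1})$ bits.

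**Index Terms:** Federated learning, Fairness, Trajectory matching, Unique continuation

## I. Introduction

Many methods for group fairness in federated learning (FL) ask clients to change their training or to report statistics about sensitive groups [3], [4]. EquFL, proposed by Yu et al. [1], asks for neither. Its server stores early global models, fits a synthetic dataset to them by trajectory matching [5], and then adds the gradient of a fairness loss on that dataset to each aggregated update.

The fairness guarantee of EquFL rests on its Assumption 3, which says that the synthetic and true fairness gradients are close at every model. This is far from obvious. The checkpoints lie along one path and accumulate at one point. They record the gradient of an average loss, whereas fairness concerns individual groups and models that the run never visits. So how much can the server learn by watching, and what does it gain by stepping in?

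**Our contribution:** We answer in terms of three resources: the number of rounds, the precision of the replies, and the distance by which the server may leave the run. One quantity, the *resolution* $m$, governs both our upper and lower bounds. A server that only watches is the case $r\asymp\tau$, where $m\asymp\min\{s^{1/p},\log^{1/(p+1)}(1/\tau)\}$.

**Theory:** Along a convergent run, an analytic function becomes a sum of exponentials in time. For almost every learning rate the exponents are separated well enough to recover the coefficients. This handles the watching server. For a probing server, the Ohsawa–Takegoshi theorem supplies a substitute for a high root of the error function, which reduces the problem to the watching case. The lower bound hides a perturbation of one client's data from a whole tube around the run.

The results are as follows. Each concerns the analytic models of Section II, trained with full-batch gradients and converging as in Assumption 1.

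- For almost every learning rate and initialization, every consistent synthetic dataset has nearly the right group losses and rates (Theorem 1). This covers FedAvg, median and trimmed-mean aggregation. For logistic regression it covers demographic parity and the training gradient only.
- For data with a density on a $d$-dimensional cube, there is a lower bound at every such instance against deterministic adaptive servers (Theorem 2). It matches Theorem 1 in all three resources for linear models with $d=p$. For networks a gap remains.
- With Gaussian noise on the replies, the corresponding lower bound holds against randomized servers too (Theorem 3).

## II. Preliminaries and Related Work

### A. Federated Learning

A record is $z=(x,y)$, with $y\in\{0,1\}$ and $x$ in a compact Euclidean set $X$. As in [1], the sensitive attribute can be read from the features: $X$ is a finite union of at least two disjoint compact sets $X_h$, one for each group. Client $i$ has an empirical or population law $P_i$ and a known weight $\alpha_i>0$. The pooled law is $P=\sum_i\alpha_iP_i$. For any law $Q$, let

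$$L_Q(w)=\int\ell(w,z)\,dQ(z)+\tfrac\kappa2\|w\|^2,\qquad w\in\mathbb R^p,$$

where $\kappa\ge0$ is known. Write $\sigma(t)=1/(1+e^{-t})$. We treat three models.

- **(N)** A fully connected tanh network with biases, at least one hidden layer, affine output $f_w(x)$, and cross-entropy loss.
- **(S)** The score $f_w(x)=w\cdot x$ with loss $(\sigma(f_w(x))-y)^2$.
- **(L)** Logistic regression: the same score with cross-entropy loss.

For (S) and (L) we require a vector $e$ with $e\cdot x>0$ on $X$. An intercept or a positive feature provides one.

The aggregation rule $\mathsf{GAR}$ is continuous and agrees at each input with one of finitely many linear maps. FedAvg [2], the coordinate-wise median and the trimmed mean [7] qualify. The *exact run* is

$$w^{t+1}=\Psi(w^t),\qquad \Psi=\mathrm{id}-\eta V,\qquad V=\mathsf{GAR}(\nabla L_{P_1},\dots,\nabla L_{P_n}).$$

In one round the server broadcasts a model $w$, and client $i$ replies with any vector $\hat g_i$ within $\tau$ of $\nabla L_{P_i}(w)$. The server has *radius* $r$ if every broadcast lies within $r$ of some $w^t$. A law $Q$ on $X\times\{0,1\}$ is *consistent* if $\|\nabla L_Q(w)-\sum_i\alpha_i\hat g_i\|\le\tau$ in every round.

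### B. Fairness Metrics

A *cell* is a set $X_h\times\{y\}$, and an *event* is a nonempty union of cells. We assume that every cell has positive mass under $P$. Fix a closed ball $W$ of models, and put $\ell^Q_E(w)=\mathbb E_Q[\ell(w,z)\mid E]$. Define

$$\Delta_{\rm loss}(Q)=\max_E\sup_{w\in W}\Big(|\ell_E^P(w)-\ell_E^Q(w)|+\|\nabla\ell_E^P(w)-\nabla\ell_E^Q(w)\|\Big),$$

$$\Delta_{\rm rate}(Q)=\max_E\sup_\varphi\big|\mathbb E_P[\varphi(x)\mid E]-\mathbb E_Q[\varphi(x)\mid E]\big|.$$

Here $\varphi:X\to[0,1]$ ranges over 1-Lipschitz randomized classifiers.

The three group-fairness losses of [1] are sums of absolute differences of the functions $\ell_E$, so $\Delta_{\rm loss}$ controls them. The quantity $\Delta_{\rm rate}$ controls the gaps that define equalized odds [6] and demographic parity.

In model (L), labels enter the gradient only through $\mathbb E[yx]$. **For (L) we therefore restrict events to unions of groups, and let $\Delta_{\rm loss}(Q)$ mean $\sup_W\|\nabla L_P-\nabla L_Q\|$.**

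### C. Bias Mitigation and Learning from One Trajectory

FairFed [3] and FedFB [4] obtain fairness information from cooperating clients. Recent work on dataset distillation studies the geometry of trajectory matching [8] and fairness-aware distillation objectives [9]. Our question is what the gradients near one run force on every dataset that matches them.

The qualitative mechanism is known. Amerik, Bogomolov and Rovinsky [10] showed by $p$-adic linearization that multiplicatively independent eigenvalues at a fixed point yield Zariski-dense orbits. Yang [12] uses rationally independent decay rates to study identifiability from exact learning curves of quadratic networks. Shumaylov et al. [11] study when one trajectory identifies an analytic flow, and prove stability under a mixing assumption. We need stability along a run that collapses to a point.

Several tools are borrowed. Isolating one coefficient with an interpolation polynomial follows Coman and Poletsky [13], who bound polynomials on a continuous exponential curve in $\mathbb C^2$. We use the Ohsawa–Takegoshi theorem [14] as Demailly does [15], in the spirit of Bombieri's use of $L^2$ estimates [16]. Passing from moments to Lipschitz test functions is standard; see [17]. We know of no earlier result giving the joint dependence on $s$, $\tau$ and $r$ summarized in Table I.

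**Table I.** Cost of $\Delta_{\rm rate}\le\varepsilon$ for linear models with $d=p$, under the hypotheses of Theorems 1 and 2. For $\Delta_{\rm loss}\le\varepsilon$, replace $1/\varepsilon$ by $\log(1/\varepsilon)$.

| Server | Rounds | Precision $\log(1/\tau)$ |
|---|---|---|
| Only watches ($r\asymp\tau$) | $\Theta(\varepsilon^{-p})$ | $\Theta(\varepsilon^{-p-1})$ |
| Radius $r$, with $\log(1/r)\le\varepsilon^{-p-1}$ | $\Theta(\varepsilon^{-p})$ | $\Theta(\varepsilon^{-1}\log^{p/(p+1)}(1/r))$ |
| Small constant radius | $\Theta(\varepsilon^{-p})$ | $\Theta(\varepsilon^{-1})$ |

## III. Our Method

### A. Overview

The server follows the ordinary run, pausing at each early checkpoint to broadcast a small grid of nearby models. It then fits a synthetic dataset to the replies. Clients compute only their usual gradients. Throughout,

$$b=\log(1/\tau),\qquad R=\log(1/r),\qquad m=\min\{s^{1/p},\ bR^{-p/(p+1)}\}.$$

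### B. Generation of Synthetic Data

Set

$$T=\min\{s,\lfloor R^{p/(p+1)}\rfloor\},\qquad q=\big\lfloor\min\{b/R,\ (s/T)^{1/p}\}\big\rfloor,\qquad \Gamma=\frac{r}{2q\sqrt p}\{0,\dots,q-1\}^p.$$

1. Start at $\hat w^0=w^0$.
2. For $t=0,\dots,T-1$, broadcast every model in $\hat w^t+\Gamma$. Use the replies at $\hat w^t$ to set $\hat w^{t+1}=\hat w^t-\eta\,\mathsf{GAR}(\hat g_1,\dots,\hat g_n)$.
3. Return any consistent law $Q$.

This takes $Tq^p\le s$ rounds. If $\tau\le r<\sqrt\tau$, then $q=1$ and the server only watches. The law $P$ is consistent, so Carathéodory's theorem gives a consistent weighted dataset with at most $ps+1$ records.

### C. Generation of Calibrated Update

Let $F_Q$ be one of the group-fairness losses of [1], evaluated on $Q$, for model (N) or (S). The calibrated update is $\nabla F_Q(w)$.

At any $w\in W$ where the true gaps between distinct events in this loss exceed $2\Delta_{\rm loss}$ in size, the synthetic gaps have the same signs. There $\|\nabla F_Q-\nabla F_P\|\le C\Delta_{\rm loss}$. This is Assumption 3 of [1], away from the kinks of the loss.

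The bound $|F_Q-F_P|\le C\Delta_{\rm loss}$ holds on all of $W$. Hence any minimizer of $L_Q+\gamma F_Q$ over $W$ is $C(1+\gamma)\Delta_{\rm loss}$-optimal for $L_P+\gamma F_P$. Finding it needs no further communication.

## IV. Theoretical Performance Analysis

Constants may depend on the model, the client laws, the aggregation rule, $\eta$, $w^0$ and $W$. They never depend on $s$, $\tau$, $r$ or $Q$.

**Assumption 1.** The exact run converges to a point $w^*$ near which $V$ is analytic. The eigenvalues $\lambda_1,\dots,\lambda_p$ of $DV(w^*)$ are distinct, and $|1-\eta\lambda_j|<1$ for all $j$.

For FedAvg, this says that the limiting Hessian is positive definite with simple spectrum and that $\eta<2/\lambda_{\max}$. Global convexity is not required. The next assumption is used only for lower bounds.

**Assumption 2.** Some client law dominates a positive multiple of Lebesgue measure on $S\times\{y\}$, where $S$ is a cube of dimension $d\ge1$ inside one group.

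**Theorem 1.** For almost every $\eta$, and then almost every $w^0$, Assumption 1 implies the following. There are $C_0,r_0,m_0$ such that, if $C_0\tau\le r\le r_0$ and $m\ge m_0$, the server of Section III has radius $r$, and every consistent $Q$ satisfies

$$\Delta_{\rm loss}(Q)\le Ce^{-cm},\qquad \Delta_{\rm rate}(Q)\le C/m.\tag{1}$$

Moreover, if $w\in W$ and $f_w(x)$ has density at most $M$ under $P(\cdot\mid E)$, then

$$\sup_u\big|P(f_w>u\mid E)-Q(f_w>u\mid E)\big|\le C(1+M)/m.\tag{2}$$

*Proof.* See Appendix A.

**Theorem 2.** Under Assumptions 1 and 2 there is $r_0$ such that the following holds for $\tau\le r\le r_0$. Take any deterministic server that, given exact replies, uses at most $s$ rounds and has radius $r$. One client's law can be changed so that all these replies remain accurate to $\tau$, while the new pooled law $P'$ satisfies

$$\Delta_{\rm loss}(P')\ge\exp(-Cm^{p/d}),\qquad \Delta_{\rm rate}(P')\ge c\,m^{-p/d}.\tag{3}$$

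The first bound already holds for the gradient term. Only one cell changes, so both bounds also hold for signed gaps between groups.

*Proof.* See Appendix B.

**Theorem 3.** Suppose instead that the replies carry independent $N(0,\varsigma^2I)$ noise, with $\varsigma>0$ fixed. Let $r$ be sufficiently small, let $s\ge r^{-4}$, and put $m=R^{-p/(p+1)}\log s$.

1. Under the hypotheses of Theorem 1 on the run, there is an $s$-round server that, with probability at least $0.9$, has radius $r$ and outputs $Q$ satisfying (1).
2. Under Assumptions 1 and 2, one client's law can be changed so that (3) holds and every randomized $s$-round server has the following property. If, with probability at least $0.9$ under $P$, it has radius $r$ and outputs an element of a set $O$, then it outputs an element of $O$ with probability at least $0.8$ under $P'$.

*Proof.* See Appendix C.

The objective in [1] matches segments of $\vartheta$ steps. The watching case of Theorem 1 extends to it.

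**Proposition 1.** Use FedAvg, with a run as in Theorem 1, and fix $\vartheta\ge1$. Suppose $\eta\|\nabla^2L_Q\|<1$ for all $Q$ on a ball containing the first $\vartheta$ gradient steps from $w^*$ of every $L_Q$. Let $\hat w^0,\dots,\hat w^s$ be the checkpoints of $s$ ordinary rounds. If $\vartheta$ gradient steps on $L_Q$ take $\hat w^t$ to within $C\tau$ of $\hat w^{t+\vartheta}$ for all $t\le s-\vartheta$, then (1) holds with $m=\min\{s^{1/p},b^{1/(p+1)}\}$, once this is large enough.

The next result shows that simple spectrum is a mild requirement.

**Proposition 2.** Let $w^*$ be a local minimum of $L_P$ with positive definite Hessian. Suppose $0<P(y=1\mid x)<1$ almost surely, and the functions $\partial_jf_{w^*}$ are linearly independent in $L^2(P)$. There are arbitrarily small $u\in L^\infty(P)$ such that $(1+u)P$ is a probability law with the same local minimum, and its Hessian there is positive definite with simple spectrum.

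*Proofs.* See Appendix D.

**Remark.** When rounds are plentiful, $m=(b/R)\cdot R^{1/(p+1)}$. The first factor is the number of derivatives visible in a ball of radius $r$. The second is the resolution supplied by the run itself at precision $r$. The proof of Theorem 1 shows that the two gains multiply. For linear models with $d=p$, Theorem 3 gives loss error $s^{-\Theta(1/\log^{p/(p+1)}(1/r))}$ under Gaussian noise.

## V. Discussion and Limitations

**Where the bounds match:** They match for linear models whose $p$ features are all continuous. With an intercept and one binary attribute, $d=p-2$, and the lower bound has $m^{p/(p-2)}$ in place of $m$. For networks, $p$ can be much larger than $d$, and we have not determined the true exponent.

**Practical scale:** The results are asymptotic, their cost grows exponentially with $p$, and we report no experiments. They do not explain the empirical success in [1]. Theorem 2 shows that an explanation at realistic budgets must use further structure in the data or in the fitting procedure.

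**Settings not covered:** We do not treat ReLU networks, manifolds of minima, decaying learning rates, multiple local steps, or the nearest-neighbor consistency metric. We also do not bound the time needed to find $Q$.

**Privacy:** For (N) and (S), the proof of Theorem 1 shows that the server learns the pooled law to Wasserstein distance $O(1/m)$. Leaving the client protocol unchanged does not by itself hide that law.

## VI. Conclusion

For generic convergent runs of the analytic models studied here, matching gradients along or near the run forces a synthetic dataset to reproduce group fairness, with only demographic parity covered for logistic regression. For linear models with continuous features, the resolution $m$ gives the optimal trade-off between rounds, precision and the distance by which the server steps in.

## Appendix

Fix a real ball $B$ containing $W$, the origin, and the unit neighborhood of the exact run. Let $\Omega_\delta$ be its open $\delta$-neighborhood in $\mathbb C^p$, which is convex. Since $\ell$ is jointly analytic in $(w,x)$, we can fix $\delta$ so that $\ell(\cdot,z)$ and its gradient are holomorphic and uniformly bounded on $\Omega_\delta$.

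We use four classical facts.

- **Poincaré linearization [18].** Let a holomorphic germ have a fixed point with diagonalizable derivative and eigenvalues $0<|\mu_j|<1$. If $\mu^\alpha\ne\mu_j$ for all $j$ and all $\alpha\in\mathbb N^p$ with $|\alpha|\ge2$, the germ is holomorphically conjugate to $\mathrm{diag}(\mu)$.
- **Two-constants theorem [19].** Let $\Omega\subset\mathbb C^p$ be a bounded domain containing a real ball $B'$ and a compact set $K$. There is $\theta>0$ such that $\sup_K|H|\le(\sup_{B'}|H|)^\theta$ for all holomorphic $H$ with $|H|\le1$ on $\Omega$.
- **Ohsawa–Takegoshi [14], [15].** Let $\Omega$ be bounded and pseudoconvex. If $\psi$ is plurisubharmonic and $\psi(w_0)>-\infty$, some holomorphic $g$ has $g(w_0)=e^{\psi(w_0)}$ and $\int_\Omega|g|^2e^{-2\psi}\le C_\Omega$.
- **Cutoffs [20, Theorem 1.4.2].** Given a compact set inside an open Euclidean set, there are smooth $\chi_k$, compactly supported in the latter and equal to 1 on the former, with $|\partial^\alpha\chi_k|\le(Ck)^{|\alpha|}$ for $|\alpha|\le k$.

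The lemmas cited below are proved in Appendix E.

### A. Proof of Theorem 1

**Radius.** Near $w^*$, the map $\Psi$ is a contraction in a suitable norm. The run reaches this neighborhood after finitely many locally Lipschitz steps. As $\mathsf{GAR}$ is Lipschitz, reply errors perturb each step by $O(\tau)$. Hence $\|\hat w^t-w^t\|\le C_0\tau/2\le r/2$ for all $t$, for a suitable $C_0\ge1$ and small $r_0$. Points of $\Gamma$ have norm at most $r/2$, so the server has radius $r$.

**From grids to balls.** Let $H$ be a coordinate of $\nabla(L_P-L_Q)$, divided by a constant so that $|H|\le1$ on $\Omega_\delta$ and $|H|\le\tau$ on the grids. Consider the complex polydisc of radius $2r$ about $\hat w^t$. On it, $H$ is within $(Cr)^q$ of its Taylor polynomial of degree $q-1$.

Tensor Lagrange interpolation on the grid reproduces this polynomial. In each coordinate, the sum of the moduli of the Lagrange basis polynomials is at most

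$$\sum_{j=0}^{q-1}\frac{(6q\sqrt p)^{q-1}}{j!\,(q-1-j)!}=\frac{(12q\sqrt p)^{q-1}}{(q-1)!}\le C^q.$$

Also $\tau\le r^q$, because $q\le b/R$. For small $r_0$ we obtain

$$|H|\le C^q\big(\tau+(Cr)^q\big)\le r^{q/2}$$

on the complex ball of radius $r$ about $w^t$, for each $t<T$.

**From balls to all models.** Put $k=T^{1/p}\le R^{1/(p+1)}$. Either $k=s^{1/p}$ or $k\ge R^{1/(p+1)}/2$. In both cases $qk\ge m/4$, and $k$ is large when $m_0$ and $1/r_0$ are large. Lemma 3 gives

$$\sup_{\Omega_{\delta/4}}\|\nabla L_P-\nabla L_Q\|\le Ce^{-cm}.\tag{4}$$

**From gradients to fairness.** In the coordinates of Lemma 4, the indicator $1_E$ of an event is locally constant. So $1_E$, and for (N) and (S) also $1_E\ell(w,\cdot)$ and $1_E\nabla\ell(w,\cdot)$, extend to bounded holomorphic functions on a fixed neighborhood of the records, uniformly in $w\in W$. By Lemma 4(ii), their integrals under $P$ and $Q$ differ by at most $Ce^{-cm}$.

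The functions $1_E\varphi$ are uniformly Lipschitz, so by Lemma 4(i) their integrals differ by at most $C/m$. For large $m$ we have $Q(E)\ge P(E)/2$, and division gives (1). For (L), the bound on $\Delta_{\rm loss}$ is (4) itself.

For (2), apply Lemma 4(ii) to $1_E(e^{i\xi f_w}-1)/\xi$, whose extension is bounded by $Ce^{C|\xi|}$. The conditional characteristic functions of $f_w$ then satisfy $|\phi_P(\xi)-\phi_Q(\xi)|\le C|\xi|e^{-cm+C|\xi|}$. Esseen's smoothing inequality bounds the left side of (2) by

$$\frac1\pi\int_{-U}^U\frac{|\phi_P(\xi)-\phi_Q(\xi)|}{|\xi|}\,d\xi+\frac{24M}{\pi U}.$$

Take $U$ to be a small multiple of $m$. ∎

### B. Proof of Theorem 2

Let $i$ be the client in Assumption 2. We replace $P_i$ by $P_i+\nu$, with $\nu$ from Lemma 5. The client's gradient changes by $H(w)=\int\nabla\ell(w,z)\,d\nu$, which is bounded by a constant on $\Omega_\delta$. We show that $O(m^p)$ linear conditions on $\nu$ keep all replies accurate.

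**Case 1: $m=s^{1/p}$.** Run the server with exact replies, and require $H=0$ at its broadcasts. There are at most $ps=pm^p$ conditions.

**Case 2: $m=b/U$, where $U=R^{p/(p+1)}$.** The run converges geometrically, so there is $T'\le CU$ with $\|w^t-w^*\|\le e^{-U}$ for $t\ge T'$. Impose two sets of conditions:

- All derivatives of $H$ of order less than $q'=\lceil2b/R\rceil$ vanish at $w^t$, for $t<T'$.
- All derivatives of $H$ of order less than $m'=\lceil2m\rceil$ vanish at $w^*$.

Since $b\ge R$ and $U(b/R)^p=m^p$, the number of conditions is at most

$$p\big(T'q'^{\,p}+m'^{\,p}\big)\le Cm^p.$$

If $\|w-w^t\|\le r$ with $t<T'$, the Schwarz lemma gives $\|H(w)\|\le C(r/\delta)^{q'}\le r^{q'/2}\le\tau$. If instead $t\ge T'$, then $\|w-w^*\|\le2e^{-U}$, so

$$\|H(w)\|\le C(2e^{-U}/\delta)^{m'}\le e^{-Um'/2}\le\tau.$$

Both estimates use that $r_0$ is small. Thus $\|H\|\le\tau$ on the whole $r$-neighborhood of the run. In this case $\nu$ does not depend on the server.

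**Separation.** Put $P'=P+\alpha_i\nu$. Cell masses are unchanged, so Lemma 5 gives $\Delta_{\rm rate}(P')\ge cm^{-p/d}$.

Let $\epsilon=\sup_W\|\nabla L_P-\nabla L_{P'}\|$, which we may assume is small. The two-constants theorem bounds this gradient difference by $C\epsilon^\theta$ on a complex neighborhood of the origin. Lemma 4(i), applied to the function $\varphi$ of Lemma 5, gives $cm^{-p/d}\le C/\log(1/\epsilon)$. Hence $\epsilon\ge\exp(-Cm^{p/d})$. The gradient of the altered cell's loss changes by $\nabla(L_{P'}-L_P)$ divided by that cell's mass. This proves (3). ∎

### C. Proof of Theorem 3

For part 1, run Section III with precision $s^{-1/3}$ and a budget of $s'=\lceil\log^ps\rceil$ broadcasts. Repeat each broadcast $\lfloor s/s'\rfloor$ times and average the replies. For large $s$, a Gaussian tail bound and a union bound make all averages accurate to $s^{-1/3}$ with probability at least $0.9$. Since $r\ge s^{-1/4}\ge C_0s^{-1/3}$, Theorem 1 applies, with resolution $m/3$.

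For part 2, use the construction in Case 2 above with $\tau=1/s$. Stop the server just before it first leaves the $r$-neighborhood of the exact run of $P$. By the chain rule, the Kullback–Leibler divergence between the two stopped transcripts is at most $s\tau^2/(2\varsigma^2)$. By Pinsker's inequality, their total variation distance is below $0.1$ for large $s$. Apply this to the event that the server is not stopped and outputs an element of $O$. ∎

### D. Proofs of the Propositions

**Proposition 1.** Write $\Psi_Q=\mathrm{id}-\eta\nabla L_Q$. The eigenvalues $\mu_j$ of $D\Psi(w^*)$ lie in $(0,1)$. Choose a small complex ball $U$ about $w^*$ on whose closure $\Psi$ is a contraction with invertible derivative. We may assume that the first $\vartheta$ iterates of every $\Psi_Q$ are holomorphic and uniformly bounded near the doubled ball. As $\|\hat w^t-w^t\|\le C\tau$, Lemma 2 gives $\|\Psi_Q^\vartheta-\Psi^\vartheta\|_U\le Ce^{-cm}$ in the supremum norm.

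For small bounded holomorphic $u:U\to\mathbb C^p$, Cauchy's estimates give

$$(\Psi+u)^\vartheta-\Psi^\vartheta=\mathcal Tu+O(\|u\|_U^2),\qquad \mathcal Tu=\sum_{i=0}^{\vartheta-1}\big(D\Psi^{\vartheta-1-i}\circ\Psi^{i+1}\big)\,(u\circ\Psi^i).$$

The term $i=0$ is an invertible operator, and the others are compact by Montel's theorem. Use eigencoordinates centered at $w^*$. A lowest-degree monomial of $u$, with exponent $\alpha$ in component $j$, is multiplied by $\sum_i\mu_j^{\vartheta-1-i}\mu^{i\alpha}>0$. So $\mathcal T$ is injective, and hence invertible by the Fredholm alternative. Therefore $\|\Psi_Q-\Psi\|_U\le Ce^{-cm}$, provided that this norm is below a fixed small constant.

That proviso holds for large $m$. Otherwise weak compactness gives a law $Q$ with $\Psi_Q^\vartheta=\Psi^\vartheta$ and $u=\Psi_Q-\Psi\ne0$ on $U$. Then $w^*$ is periodic for $\Psi_Q$. It is fixed, since each nonstationary step strictly decreases $L_Q$. The two derivatives at $w^*$ are positive definite and have the same $\vartheta$-th power, so they agree. Thus $u$ vanishes to second order, and the lowest-degree part of $\Psi_Q^\vartheta-\Psi^\vartheta$ is that of $\mathcal Tu$. This is nonzero, a contradiction.

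The two-constants theorem now yields (4), and the last step of Appendix A yields (1). ∎

**Proposition 2.** Let $\mathcal U$ consist of the bounded $u$ with $\int u\,dP=0$ and $\int u\nabla\ell(w^*,z)\,dP=0$. For $u$ in a small open ball of $\mathcal U$, the law $(1+u)P$ keeps $w^*$ as a nondegenerate minimum. Choose $u$ in this ball to maximize the number of distinct Hessian eigenvalues.

Suppose an eigenspace contains orthonormal $v_1,v_2$, and put $v=v_1+iv_2$. No small perturbation in $\mathcal U$ splits this eigenvalue. By first-order perturbation theory, $\int u'\nabla^2\ell\,dP$ compresses to a scalar on the eigenspace for every $u'\in\mathcal U$. Hence $\int u'\,v^\top\nabla^2\ell\,v\,dP=0$ for all such $u'$. It follows that

$$v^\top\nabla^2\ell\,v=c_0+c_1^\top\nabla\ell\qquad P\text{-almost surely}$$

for some complex $c_0,c_1$.

Both sides are affine in $y$, and both labels occur, so the identity also holds at $y=\sigma(f_{w^*}(x))$. There $\nabla\ell=0$, and $\nabla^2\ell$ is a positive multiple of $\nabla f\nabla f^\top$. So $v\cdot\nabla f$ stays on one real line through the origin of $\mathbb C$. This makes $v_1\cdot\nabla f$ and $v_2\cdot\nabla f$ linearly dependent, a contradiction. ∎

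### E. Useful Technical Lemmas

Put $\mu_j=1-\eta\lambda_j$. Lemmas 2 and 3 concern runs that satisfy the conclusions of Lemma 1.

**Lemma 1 (generic runs).** For almost every $\eta$, and then almost every $w^0$, Assumption 1 implies:

1. $|\mu^\gamma-1|\ge\exp(-C|\gamma|\log(2|\gamma|))$ for all nonzero $\gamma\in\mathbb Z^p$.
2. Every complex neighborhood of $w^*$ contains a biholomorphic image $\Phi(\mathbb D_2^p)$ of the polydisc of radius 2 such that $\Phi(0)=w^*$ and, for some $t_0$, $w^{t_0+t}=\Phi(\mu_1^t,\dots,\mu_p^t)$ for all $t\ge0$.

*Proof.* The possible limits are isolated zeros of $V$, which does not depend on $\eta$. There are countably many, so fix one. We may also restrict $\eta$ to a bounded interval and exclude the values $1/\lambda_j$.

For $\gamma\ne0$, put $g=|\gamma|=\sum_j|\gamma_j|$ and

$$D_\gamma(\eta)=\prod_{\gamma_j>0}(1-\eta\lambda_j)^{\gamma_j}-\prod_{\gamma_j<0}(1-\eta\lambda_j)^{-\gamma_j}.$$

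Choose $j$ with $\gamma_j\ne0$. At $\eta_0=1/\lambda_j$ one product vanishes. The other has modulus at least $c^g$, because the eigenvalues are distinct. If $\eta$ is at distance at least $g^{-p-2}$ from every root of $D_\gamma$, comparing linear factors at $\eta$ and $\eta_0$ gives

$$|D_\gamma(\eta)|\ge c^g(1+Cg^{p+2})^{-g}.$$

The excluded set has measure at most $2g^{-p-1}$, which is summable over $\gamma\in\mathbb Z^p\setminus\{0\}$. By Borel–Cantelli, almost every $\eta$ is excluded only finitely often and is a root of no $D_\gamma$. Since $|\mu^\gamma-1|\ge|D_\gamma(\eta)|$, part 1 follows.

In particular there are no resonances. Poincaré's theorem gives local coordinates $\phi$ with $\phi(w^*)=0$ and $\phi_j\circ\Psi=\mu_j\phi_j$. The real zero set of each $\phi_j$ is null.

At each point, $\Psi$ agrees with one of finitely many real-analytic maps $\mathrm{id}-\eta V_l$ on $\mathbb R^p$. For all but finitely many $\eta$, none of their Jacobian determinants vanishes identically. Each such map is then a local diffeomorphism outside a null set, so preimages of null sets under $\Psi$ are null. Hence, for almost every $w^0$, no iterate is a zero of any $\phi_j$. Take $t_0$ large and set

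$$\Phi(\xi)=\phi^{-1}\big(\xi_1\phi_1(w^{t_0}),\dots,\xi_p\phi_p(w^{t_0})\big).\qquad∎$$

**Lemma 2 (sampling along the run).** Let $\Omega\ni w^*$ be a bounded complex domain and $K\subset\Omega$ compact. Let $H$ be holomorphic with $|H|\le1$ on $\Omega$. If $|H(w^t)|\le\epsilon<1$ for all $t<T$ with $w^t\in\Omega$, then

$$\sup_K|H|\le C\exp\Big(-c\min\big\{T^{1/p},\ \log^{1/(p+1)}(1/\epsilon)\big\}\Big).$$

*Proof.* Expand $H\circ\Phi=\sum_\alpha a_\alpha\xi^\alpha$, so that $|a_\alpha|\le2^{-|\alpha|}$ and $H(w^{t_0+t})=\sum_\alpha a_\alpha(\mu^\alpha)^t$. The weight $\omega(\alpha)=-\log|\mu^\alpha|$ is linear and comparable to $|\alpha|$ on $\mathbb N^p$.

Fix a large $k$ and an index $\alpha$ with $\omega(\alpha)\le k$. Define

$$\Lambda=\{\gamma\in\mathbb N^p\setminus\{\alpha\}:\omega(\gamma)\le3k\},\qquad \pi(x)=\prod_{\gamma\in\Lambda}\frac{x-\mu^\gamma}{\mu^\alpha-\mu^\gamma}=\sum_t\pi_tx^t.$$

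Then $|\Lambda|\le Ck^p$, and

$$\sum_{t=0}^{|\Lambda|}\pi_tH(w^{t_0+t})=a_\alpha+\sum_{\omega(\beta)>3k}a_\beta\,\pi(\mu^\beta).\tag{5}$$

We bound $\Pi=\prod_{\gamma\in\Lambda}|\mu^{\alpha-\gamma}-1|$ from below by splitting its factors.

- At most $Ck^{p-1}$ indices have $|\omega(\gamma)-\omega(\alpha)|<1$, since fixing $p-1$ coordinates leaves boundedly many choices. By Lemma 1, each factor is at least $e^{-Ck\log k}$.
- At least $ck^p$ indices have $\omega(\gamma)\ge2k$. Each factor is at least $e^k-1$.
- Every remaining factor is at least $1/2$.

So $\log\Pi\ge ck^{p+1}-Ck^p\log k$, and $\Pi\ge2^{|\Lambda|}$ for large $k$.

If $\omega(\beta)>3k$, then $|\mu^\beta-\mu^\gamma|\le2|\mu^\gamma|$ for all $\gamma\in\Lambda$. Hence $|\pi(\mu^\beta)|\le2^{|\Lambda|}/\Pi\le1$. Also

$$\sum_t|\pi_t|\le\frac{2^{|\Lambda|}}{\Pi\prod_{\gamma\in\Lambda}|\mu^\gamma|}\le e^{3k|\Lambda|}.$$

Provided $T>t_0+Ck^p$, equation (5) gives $|a_\alpha|\le\epsilon e^{Ck^{p+1}}+Ce^{-ck}$. Sum over $\omega(\alpha)\le k$, and use $|a_\alpha|\le2^{-|\alpha|}$ for the other indices. On the unit polydisc,

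$$|H\circ\Phi|\le Ck^p\big(\epsilon e^{Ck^{p+1}}+e^{-ck}\big).$$

Take $k$ to be a small multiple of the minimum in the statement. If that minimum is bounded, the claim is trivial. The image of the unit polydisc contains a real ball about $w^*$, so the two-constants theorem finishes the proof. ∎

**Lemma 3 (sampling in a tube).** Let $H$ be holomorphic with $|H|\le1$ on $\Omega_\delta$. Suppose $|H|\le r^a$, where $a>0$, on the complex balls of radius $r$ about $w^0,\dots,w^{T-1}$. If $k=\min\{T^{1/p},R^{1/(p+1)}\}$ exceeds a fixed constant, then $|H|\le e^{-cak}$ on $\Omega_{\delta/4}$. The constants do not depend on $a$.

*Proof.* Fix $w_0\in\Omega_{\delta/4}$ with $H(w_0)\ne0$, and put $\beta=(p+1)/a$. Apply Ohsawa–Takegoshi with $\psi=\beta\log|H|$. It gives a holomorphic $g$ with

$$g(w_0)=|H(w_0)|^\beta,\qquad \int_{\Omega_\delta}|g|^2|H|^{-2\beta}\le C.$$

Since $|H|\le1$, the mean value inequality gives $|g|\le C$ on $\Omega_{\delta/2}$. On the ball of radius $r$ about $w^t$, for $t<T$, it gives

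$$|g(w^t)|^2\le Cr^{-2p}\,r^{2a\beta}=Cr^2.$$

Lemma 2, applied to a constant multiple of $g$ on $\Omega_{\delta/2}$, yields $|g(w_0)|\le Ce^{-ck}\le e^{-ck/2}$. Raise this to the power $1/\beta=a/(p+1)$. ∎

**Lemma 4 (from gradients to data).** Represent a record by $\zeta=(x,y)$ for (N), by $\zeta=(1-2y)x$ for (S), and by $\zeta=x$ for (L). Let $Z$ be the resulting compact set, and $\nu$ the image of $P-Q$. Suppose $\|\nabla L_P-\nabla L_Q\|\le\epsilon\le1/2$ on a fixed complex neighborhood of the origin. Then:

(i) $|\int\varphi\,d\nu|\le C/\log(1/\epsilon)$ if $\varphi$ is 1-Lipschitz and bounded by 1 on $Z$.

(ii) $|\int\varphi\,d\nu|\le C\epsilon^c$ if $\varphi$ is holomorphic and bounded by 1 on a fixed complex neighborhood of $Z$.

For (S), the half-space condition makes $X$ and $-X$ disjoint, so $\zeta$ determines the record.

*Proof.* We first show that

$$\Big|\int\zeta^\gamma\,d\nu\Big|\le\epsilon^c\,C^{|\gamma|+1}\quad\text{for all }\gamma.\tag{6}$$

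The moment of degree zero vanishes. The partial fraction expansion of tanh gives $\sigma(t)=\frac12+\sum_{j\text{ odd}}c_jt^j$ with $|c_j|\ge2\pi^{-j-1}$.

*Model (S).* Here $(L_P-L_Q)(w)=\int\sigma(w\cdot\zeta)^2d\nu$. Since $\sigma^2=\sigma-\sigma'$, its Taylor coefficient of each degree $j\ge1$ has modulus at least $c\pi^{-j}$. Cauchy's estimates give (6).

*Model (N).* Keep one unit in each of the $J$ hidden layers, and set the other parameters to zero so that, with $\tilde x=(x,1)$,

$$f=\beta+v_J\tanh\big(v_{J-1}\tanh(\cdots v_1\tanh(u\cdot\tilde x))\big).$$

At $v=0$ we have

$$\partial_{v_1}\cdots\partial_{v_J}(L_P-L_Q)=\int(\sigma(\beta)-y)\tanh(u\cdot\tilde x)\,d\nu.$$

Take the value and the $\beta$-derivative at $\beta=0$. They show that $\int\tanh(u\cdot\tilde x)\,d\nu$ and $\int y\tanh(u\cdot\tilde x)\,d\nu$ are $O(\epsilon)$ for complex $u$ near zero. Since $\tanh t=2\sigma(2t)-1$, Cauchy's estimates bound all odd-degree moments of $\tilde x$, with or without the factor $y$. The constant coordinate of $\tilde x$ supplies the other degrees.

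*Model (L).* Cauchy's estimates give the bound $\epsilon C^{|\gamma|+1}$ for even $|\gamma|$. Scale $e$ so that $0<e\cdot x\le1$ on $X$, and put $v=1-(e\cdot x)^2$. For odd $|\gamma|$, write $x^\gamma=x^\gamma(e\cdot x)(1-v)^{-1/2}$ and truncate the binomial series after $k$ terms. Only even-degree monomials remain, so the moment is at most $C^{|\gamma|+1}(\epsilon C^k+e^{-ck})$. Taking $k$ to be a small multiple of $\log(1/\epsilon)$ gives (6).

Summing the exponential series in (6) yields $|\hat\nu(\xi)|\le C\epsilon^ce^{C|\xi|}$.

For (i), extend $\varphi$ to a $C$-Lipschitz function with fixed compact support. Convolve it with a rescaled Schwartz kernel of integral one whose Fourier transform is supported in $|\xi|\le k$. This changes $\varphi$ by at most $C/k$. Fourier inversion then gives $|\int\varphi\,d\nu|\le C/k+C\epsilon^ce^{Ck}$.

For (ii), multiply $\varphi$ by a cutoff $\chi_k$ supported well inside its domain. Leibniz's rule and Cauchy's estimates bound the $k$-th derivatives of the product by $(C_1k)^k$. Its Fourier transform is therefore at most $C\min\{1,(C_1k/\|\xi\|_\infty)^k\}$. Split the inversion integral at $\|\xi\|_\infty=3C_1k$, and use $|\hat\nu|\le2$ outside. For large $k$ this gives $|\int\varphi\,d\nu|\le C\epsilon^ce^{Ck}+Ce^{-k}$.

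In both cases, take $k$ to be a small multiple of $\log(1/\epsilon)$. ∎

**Lemma 5 (hidden perturbations).** Let client $i$ satisfy Assumption 2. Given $N\ge1$ continuous real functions of the record, there is a signed measure $\nu$ on $S\times\{y\}$ that annihilates all of them and makes $P_i+\nu$ a probability law. Moreover, $\int\varphi\,d\nu\ge cN^{-1/d}$ for some 1-Lipschitz $\varphi:X\to[0,1]$.

*Proof.* Divide $S$ into $K^d$ equal subcubes, with $K=\lceil(2N)^{1/d}\rceil$. In subcube $j$, place a rescaled copy $\psi_j$ of a fixed smooth, compactly supported, mean-zero function with supremum norm 1. Consider

$$d\nu=c_0\sum_j\theta_j\psi_j\,dx,\qquad\theta\in[-1,1]^{K^d}.$$

For small $c_0$, every such $P_i+\nu$ is a probability law. The $N$ homogeneous conditions cut out a nonempty polytope of vectors $\theta$. At a vertex, at least $K^d-N\ge K^d/2$ coordinates equal $\pm1$. Fix such a vertex.

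On $S$, put $\varphi=\frac12+\frac{c_1}K\sum_j\theta_j\psi_j$, and extend it by nearest-point projection onto $S$. For small $c_1$, it is 1-Lipschitz with values in $[0,1]$. Finally,

$$\int\varphi\,d\nu=\frac{c_0c_1}{K}\sum_j\theta_j^2\int\psi_j^2\,dx\ge\frac cK.\qquad∎$$
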